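# The Limits of Reweighting for Fair Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

An image reconstruction algorithm satisfies Representation Demographic Parity (RDP) if all protected groups are reconstructed within their own group at the same rate. For one sensitive attribute, Jalal et al. (2021) obtain RDP by reweighting the prior and running Posterior Sampling. We determine how far this method extends.

With several attributes whose values occur in every combination, fair weights still exist. Already for two attributes, however, they can be useless or intractable. We construct instances in which some algorithm satisfies RDP with 99% accuracy, while every prior under which Posterior Sampling satisfies RDP has accuracy at most 1% on every group. We also show that finding fair weights is PPAD-complete, even if the accuracies of two groups may differ by any constant below 1.

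Finally, we drop parity and ask only that the worst group do well. If some algorithm has accuracy $\alpha$ on all groups of $m$ attributes, then an efficiently computable prior comes arbitrarily close to accuracy $\alpha^2/m$. This bound is tight for every $\alpha$ and $m$, and beating $1/m$ is NP-hard even when a nearly perfect prior exists.

## 1 Introduction

When a generative model reconstructs one group of people worse than another, a natural response is to rebalance its training data. Jalal et al. (2021) gave this response a theoretical basis. They studied Posterior Sampling, which draws a reconstruction from the posterior distribution given the measurements. Their Theorem 3.5 says that, for a partition of the population, one can rescale the prior mass of the groups so that Posterior Sampling is equally accurate on all of them.

People have more than one sensitive attribute, and a system may be audited for race and for age at once. Jalal et al. prove that parity can be impossible when one partition refines another. But race and age cross each other, and for crossing attributes a linear program always gives a fair algorithm. The question is whether rebalancing gives one too.

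A small example shows the difficulty. Take two binary attributes. Most people have type $(0,0)$. The rare types $(1,0)$ and $(0,1)$ produce the same distinctive measurement. Type $(1,1)$ is much rarer still, and its measurements look like those of the majority. An algorithm that answers $(1,1)$ on the distinctive measurement and $(0,0)$ otherwise serves all four groups well. Posterior Sampling cannot do this under any prior, because the odds of $(1,1)$ against $(0,0)$ do not depend on the measurement. If it serves the majority well, the two rare groups must share their measurement, and one of them is wrong about half the time or more. We show that demanding parity can turn this factor of two into a total loss.

**Problem Setting.** An image $x^*\sim p$ is observed through a noisy measurement $y$, and an algorithm returns $\hat x$. Each of $m$ attributes partitions the images into groups. The accuracy of a group $g$ is $\Pr(\hat x\in g\mid x^*\in g)$. The *disparity* is the largest gap in accuracy between two groups of the same attribute, so RDP means disparity zero. We write $\alpha^*$ for the best worst-group accuracy of any algorithm.

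**Our Contributions: Existence.** For any number of crossing attributes, there is a choice of one weight per group under which Posterior Sampling satisfies RDP (Theorem 3.1). For one attribute, these weights have accuracy at least $(\alpha^*)^2$, and approximately fair weights can be found in polynomial time (Theorem 3.3).

**Our Contributions: Accuracy.** For $m\ge2$, parity can destroy accuracy. In Theorem 4.1, $\alpha^*$ is close to 1, yet every prior with disparity noticeably below $1-1/m$ almost never represents some group. Every prior that achieves RDP almost never represents any group. The theorem covers all priors, including those that weight each intersection or each image separately. The threshold $1-1/m$ is sharp. Without parity, the worst-group accuracy that a choice of prior can guarantee is exactly $(\alpha^*)^2/m$ (Theorems 3.2 and 4.2).

**Our Contributions: Computation.** Good priors can also exist and be hard to find. For two attributes, finding group weights with disparity at most $1-\delta$ is PPAD-complete for every fixed $\delta\in(0,1)$ (Theorem 4.3). Every algorithm has disparity at most 1, so no larger constant is possible. For unrestricted priors, it is NP-hard to tell whether the best worst-group accuracy is close to 1 or at most about $1/m$ (Theorem 4.4).

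| | One attribute | $m\ge2$ attributes |
|---|---|---|
| Group weights achieving RDP | Exist | Exist |
| Finding approximately fair weights | Polynomial time | PPAD-complete |
| Guaranteed accuracy of the best RDP prior | $(\alpha^*)^2$ | None, even as $\alpha^*\to1$ |
| Guaranteed worst-group accuracy of the best prior | $(\alpha^*)^2$ | $(\alpha^*)^2/m$ |

### 1.1 Related Work

The closest result is Theorem 3.5 of Jalal et al. (2021). It concerns one partition and gives no bound on accuracy or running time. Laszkiewicz et al. (2024) benchmark upsampling methods and reject RDP for all of them, even after training on racially balanced data. Ohayon et al. (2024) propose a distributional generalization of RDP and prove that it can conflict with perfect perceptual quality. Choi et al. (2020) use reweighting for generation without measurements. We know of no earlier lower bounds for reweighted Posterior Sampling with crossing attributes.

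In classification, accuracy parity can require negative weights (Maheshwari and Perrot, 2022), and equal opportunity can rule out nontrivial accuracy (Pinzón et al., 2021). Hardness results arise from a restricted hypothesis class (Woodworth et al., 2017) or from a rich, implicitly described class of subgroups (Kearns et al., 2018). In our setting the distribution and the groups are listed explicitly, and an optimal fair algorithm is found by linear programming, in the spirit of Hardt et al. (2016). The obstacle is the use of reweighting itself. This also contrasts with matching the *sizes* of the groups of two attributes, which is solved by matrix scaling (Sinkhorn, 1967).

Our proofs borrow several ideas. Inequality (2) adapts the Cauchy–Schwarz argument of Barnum and Knill (2002) to overlapping groups. Raising the weights of badly served groups is the step used in the existence argument of Jalal et al. Theorem 4.1 combines their obstruction for nested partitions with monotone likelihood ratios (Karlin and Rubin, 1956). The reductions start from Pure-Circuit (Deligkas et al., 2022) and Label Cover (Arora et al., 1998; Raz, 1998).

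## 2 Fairness definitions for several attributes

### 2.1 Representation Demographic Parity

**Definition 2.1 (Instance).** An instance consists of finite sets $X$ of images and $Y$ of measurements, a joint distribution of $(x^*,y)$, and label functions $c_1,\dots,c_m$ on $X$. We write $p$ for the law of $x^*$. For each value $i$ of $c_a$, the *group* $(a,i)$ is $\{x:c_a(x)=i\}$. We require two properties.

- *Positivity:* every pair $(x,y)$ has positive probability.
- *Crossing:* every combination of one label per attribute belongs to some image.

In computational statements, the instance is given as an explicit table with rational entries.

**Definition 2.2 (Accuracy and disparity).** An algorithm assigns to each $y$ a distribution $\pi_y$ on $X$. Let $\nu_g$ be the law of $y$ given $x^*\in g$. The accuracy of $g$ is
$$A_g=\sum_y\nu_g(y)\,\pi_y(g).$$
The disparity is $\max_{a,i,j}(A_{a,i}-A_{a,j})$, and RDP holds if it is zero. We set $\alpha^*=\max_\pi\min_gA_g$.

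For unrestricted algorithms, parity costs the worst group nothing.

**Proposition 2.3.** *In every instance, some algorithm satisfies RDP and has accuracy at least $\alpha^*$ on every group. It can be computed in polynomial time.*

### 2.2 Reweighting

**Definition 2.4 (Priors and group weights).** A *prior* is any distribution $q$ on $X$. Posterior Sampling with prior $q$ uses $\pi_y(x)\propto q(x)\Pr(y\mid x)$. The accuracies and disparity of $q$ are those of this algorithm, evaluated on the true population $p$. *Group weights* are numbers $\lambda_{a,i}>0$, and they define the prior
$$q(x)\propto p(x)\prod_{a=1}^m\lambda_{a,c_a(x)}.$$

For $m=1$, this is the reweighting of Jalal et al.

Neither condition in Definition 2.1 can simply be dropped if fair weights are to exist. For crossing, this is Theorem 2.4 of Jalal et al. For positivity, take one attribute with three groups, and let $y$ reveal only whether $x^*$ is in the first. Under any weights, the first group has accuracy 1 and the other two accuracies sum to 1. Thus their Theorem 3.5 needs a hypothesis such as positivity. All of our lower bounds satisfy both conditions.

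## 3 What reweighting achieves

The existence of fair weights extends to any number of attributes. All proofs are in Appendix A.

**Theorem 3.1 (Fair weights exist).** *Every instance has group weights that achieve RDP. Given $\varepsilon>0$, finding group weights with disparity at most $\varepsilon$ is in PPAD.*

If we only want to protect the worst group, a mixture of the group distributions gives a guarantee that does not depend on the number or sizes of the groups.

**Theorem 3.2 (Worst-group accuracy).** *A prior with accuracy at least $(\alpha^*)^2/m-\varepsilon$ on every group can be computed in time polynomial in the input size and $1/\varepsilon$.*

For one attribute, parity comes with accuracy and is easy to approximate.

**Theorem 3.3 (One attribute).** *If $m=1$, all group weights that achieve RDP have accuracy at least $(\alpha^*)^2$. Group weights with disparity at most $\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

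## 4 What reweighting cannot achieve

### 4.1 Accuracy

**Theorem 4.1 (Parity can destroy accuracy).** *For every $m\ge2$ and $\delta\in(0,1/2)$, there is an instance with $m$ attributes and $\alpha^*\ge1-\delta$ with the following property. Under any prior with disparity $\varepsilon\le1-1/m-\delta$, some group has accuracy at most $\delta$, and every group has accuracy at most $2\varepsilon+\delta$.*

*In particular, every prior that achieves RDP has accuracy at most $\delta$ on every group.*

The measurement in this example is one number observed with discrete Gaussian noise. The threshold is sharp: whenever $\alpha^*\ge1-\delta$, Theorem 3.2 gives a prior with all accuracies at least $1/m-2\delta$, and hence disparity at most $1-1/m+2\delta$.

Theorem 3.2 is also tight at every level of noise.

**Theorem 4.2 (The bound $\alpha^2/m$ is tight).** *For every $m\ge1$, $\alpha\in(0,1)$ and $\delta>0$, there is an instance with $m$ attributes and $\alpha^*\ge\alpha$ in which every prior has accuracy at most $\alpha^2/m+\delta$ on some group.*

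### 4.2 Computation

One might hope to find good weights whenever they exist. The next theorem rules this out unless PPAD can be solved in polynomial time.

**Theorem 4.3 (Fair weights are hard to find).** *Fix $\delta\in(0,1)$. For two attributes, finding group weights with disparity at most $1-\delta$ is PPAD-complete.*

*In the hard instances, all probabilities are at least inverse polynomial, and all group weights that achieve RDP have accuracy at least $1-\delta/2$ on every group. On these instances, it is PPAD-hard even to find group weights with accuracy at least $\delta/2$ on every group.*

The weights of one attribute change the odds between the groups of the other. Each attribute must therefore respond to the other, and we arrange for these responses to evaluate a circuit with feedback.

Allowing arbitrary priors gives the guarantee of Theorem 3.2. Improving on its factor $1/m$ is again hard.

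**Theorem 4.4 (Good priors are hard to find).** *Fix $m\ge2$ and $\delta\in(0,1/4)$. It is NP-hard to distinguish between the following two cases for instances with $m$ attributes:*

1. *Some prior has accuracy at least $1-\delta$ on every group.*
2. *Every prior has accuracy at most $1/m+\delta$ on some group.*

## 5 Limitations

These are worst-case results. The examples use groups of very different sizes, and the hardness results need many groups. We do not claim that natural image distributions behave this way.

RDP scores only the labels of a reconstruction. The algorithm of Proposition 2.3 may therefore return an image that fits the measurement poorly, and it exploits this freedom in Theorems 4.1 and 4.2. In Theorems 4.3 and 4.4, by contrast, the good solution is itself a posterior sampler.

Theorem 4.3 concerns one weight per group, and Theorem 4.4 concerns accurate priors. We leave open the complexity of finding an unrestricted prior that achieves RDP with no requirement on accuracy.

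## 6 Conclusion

For one attribute, reweighting the prior achieves parity with at most twice the optimal worst-group error, and approximate parity is easy to compute. For two attributes, fair weights still exist, but both of these guarantees fail. A designer who needs parity across several attributes cannot in general rely on rebalancing the training data alone.

## Appendix A: Proofs

Masses in our constructions are given up to normalization. We repeatedly use the fact that, for any distribution $\nu$ on $Y$,
$$\Big|A_g-\sum_y\nu(y)\pi_y(g)\Big|\le \mathrm{TV}(\nu_g,\nu).\tag{1}$$

### Proposition 2.3

*Proof.* For each attribute, solve the linear program for a randomized guess of its label from $y$ that maximizes the smallest accuracy. The optimum is at least $\alpha^*$.

At an optimum, all accuracies are equal. Otherwise some label is strictly above the minimum, and it is guessed with positive probability at some $y$. Move a small part of that probability evenly to the other labels. By positivity, all their accuracies strictly increase, so the minimum increases.

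Now guess every label in this way and output an image with the guessed labels. One exists by crossing. ∎

### Theorem 3.1 (Fair weights exist)

*Proof.* Let $\kappa>0$ be the smallest joint probability of a label vector and a measurement. Put $s_{a,i}=\lambda_{a,i}/\sum_j\lambda_{a,j}$. The posterior probability of a label vector $c$ is proportional to $\Pr(c,y)\prod_a\lambda_{a,c_a}$, and $\kappa\le\Pr(c,y)\le1$. Summing over $c$ gives
$$\kappa s_{a,i}\le A_{a,i}\le s_{a,i}/\kappa.$$

Let $\Lambda=1+2/\kappa^2$, and let $\bar A_a$ be the unweighted mean accuracy of the groups of attribute $a$. On the box $1\le\lambda_{a,i}\le\Lambda$, define $F(\lambda)_{a,i}$ by truncating $\lambda_{a,i}+\bar A_a-A_{a,i}$ to $[1,\Lambda]$. Let $k$ be the largest number of groups of an attribute.

We claim that $\|F(\lambda)-\lambda\|_\infty\le\rho\le1$ implies disparity at most $k\rho$. Suppose attribute $a$ has a larger gap, with best group $i$ and worst group $j$. Then $A_{a,i}-\bar A_a>\rho$ and $\bar A_a-A_{a,j}>\rho$. Both coordinates must have been truncated, so $\lambda_{a,i}\le2$ and $\lambda_{a,j}\ge\Lambda-1$. This gives
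$$A_{a,i}\le s_{a,i}/\kappa\le\kappa s_{a,j}\le A_{a,j},$$
a contradiction.

Brouwer's theorem gives a point with $\rho=0$, which achieves RDP. The map $F$ can be evaluated exactly in polynomial time, and each partial derivative of $A_{a,i}$ has absolute value at most 1 on the box. Finding a point with $\|F(\lambda)-\lambda\|_\infty\le\rho$ for a polynomial-time computable Lipschitz self-map of a box is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). Take $\rho=\min(1,\varepsilon/k)$. ∎

### Theorem 3.2 (Worst-group accuracy)

*Proof.* Let $g$ range over all $n$ groups of all attributes. For $w>0$, use the prior proportional to $\sum_gw_g\,p(\cdot\mid g)$. Define
$$D(y)=\sum_gw_g\nu_g(y),\qquad f_g=\sum_y\frac{w_g\nu_g(y)^2}{D(y)}.$$
Since $\pi_y(g)\ge w_g\nu_g(y)/D(y)$, we have $A_g\ge f_g$, with equality if $m=1$.

Let $\pi^*$ attain $\alpha^*$. Every image is in $m$ groups, so $\sum_g\pi_y^*(g)^2\le m$. By Cauchy–Schwarz,
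$$\Big(\alpha^*\sum_gw_g\Big)^2\le\Big(\sum_{g,y}w_g\nu_g(y)\pi^*_y(g)\Big)^2\le\Big(\sum_gw_gf_g\Big)\cdot m\sum_yD(y).$$
Write $\tau=(\alpha^*)^2/m$. As $\sum_yD(y)=\sum_gw_g$, we obtain
$$\sum_gw_g(f_g-\tau)\ge0\quad\text{for every }w.\tag{2}$$

Compute $\tau$ by linear programming and start with $w\equiv1$. While some $f_g<\tau-\varepsilon$, multiply that $w_g$ by $1+\varepsilon/2$. This increases $f_g$ by at most $\varepsilon/2$ and increases no other $f_h$. So every group that has ever been raised has $f_g\le\tau-\varepsilon/2$.

Each remaining group contributes at most 1 to (2). The raised weights therefore sum to at most $2n/\varepsilon$ at all times. The procedure stops after $O(n\varepsilon^{-1}\log(2n/\varepsilon))$ steps, with every $A_g\ge\tau-\varepsilon$. ∎

### Theorem 3.3 (One attribute)

*Proof.* For $m=1$, the priors in the last proof are exactly those given by group weights, and $A_g=f_g$. If all accuracies are equal, (2) shows that they are at least $(\alpha^*)^2$.

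For the algorithm, start with $w\equiv1$ and $M=1$, and repeat these steps.

1. Stop if $M\le2\varepsilon$ or if every $A_g\ge M-\varepsilon$.
2. Multiply by $1+\varepsilon/2$ the weights of all groups with $A_g<M-\varepsilon$.
3. If every group has been raised since $M$ last changed, decrease $M$ by $\varepsilon/2$.

In step 2, a raised group gains at most $\varepsilon/2$ in accuracy and the others gain nothing. Thus a group raised since $M$ last changed has $A_g\le M-\varepsilon/2$, and all accuracies stay at most $M$. The final disparity is at most $2\varepsilon$.

Let $\kappa=\min_{g,y}\nu_g(y)$. Then $A_g\le w_g/(\kappa\max_hw_h)$, so step 2 raises any group with $w_g\le\kappa\varepsilon\max_hw_h$. By induction, $\min_g w_g/\max_g w_g\ge\kappa\varepsilon/2$ throughout. Until the last round with a given value of $M$, some weight stays fixed. Hence each weight is raised $O(\varepsilon^{-1}\log(2/(\kappa\varepsilon)))$ times per value of $M$. There are $O(1/\varepsilon)$ such values. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

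### Theorem 4.1 (Parity can destroy accuracy)

*Proof.* For an integer $L\ge2$ and $\gamma\in(0,1/2)$, put
$$\rho=(m+4)\gamma,\qquad\beta=\frac1{L-1}+2\gamma+\rho.$$
Choose $L$ and $\gamma$ so that $\beta+\gamma+2\rho\le\delta$.

**Construction.** Each image has an integer position $s$ with $|s|\le L+3$.

| Position | Images | Mass |
|---|---|---|
| $\pm1,\dots,\pm L$ | One, with all labels equal to $s$ | $1$ |
| $\pm(L+1)$ | $m$ images; the $a$-th has label $s$ in attribute $a$ and label $\operatorname{sign}(s)$ elsewhere | $\gamma$ each |
| $\pm(L+2)$ | One, with all labels equal to $s$ | $\gamma$ |
| $L+3$ | One, with label $L+3$ in attribute 1 and $L+2$ elsewhere | $1$ |
| $-(L+3)$ | One, with label $-(L+3)$ in attribute 2 and $-(L+2)$ elsewhere | $1$ |
| $0$ | One for every combination of the labels used above | $\gamma^2$ in total, split evenly |

The measurement ranges over the positions, with $\Pr(y\mid x)\propto\gamma^{(y-s(x))^2}$. Positivity and crossing hold.

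The *home* of group $(a,i)$ is position $i$, with two exceptions. The home of $(a,L+2)$ is $L+3$ when $a\ne1$, and the home of $(a,-(L+2))$ is $-(L+3)$ when $a\ne2$.

Each group has at most an $m\gamma$ fraction of its mass away from home. Also $\Pr(y\ne s(x)\mid x)\le2\gamma/(1-\gamma)\le4\gamma$. By (1), every algorithm satisfies
$$|A_g-\pi_{\mathrm{home}(g)}(g)|\le\rho.$$
A position is home to at most one group per attribute. So some algorithm outputs, on each $y$, an image in all groups whose home is $y$. Hence $\alpha^*\ge1-\rho\ge1-\delta$.

**Posterior Sampling is nearly monotone.** Fix any prior. If $y<y'$ and $s(x)<s(x')$, then
$$\pi_y(x')\pi_{y'}(x)=\gamma^{2(y'-y)(s(x')-s(x))}\,\pi_y(x)\pi_{y'}(x').$$
Summing over $s(x)<t\le s(x')$ gives, for every $t$,
$$\pi_y(s\ge t)\,\pi_{y'}(s<t)\le\gamma^2.\tag{3}$$
Now suppose that the prior has disparity $\varepsilon\le1-1/m-\delta$.

**Case 1: $\pi_y(s\le0)>\gamma$ for some $y\ge L$, or $\pi_y(s\ge0)>\gamma$ for some $y\le-L$.** By symmetry, assume the former. By (3), $\pi_i(s\ge1)\le\gamma$ for $i=1,\dots,L-1$.

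Positive labels do not occur at negative positions. All images at position 0 have the same likelihood, so the output law conditioned on position 0 does not depend on $y$. For each attribute, this law gives one of the labels $1,\dots,L-1$ probability at most $1/(L-1)$. (If the prior gives position 0 no mass, that position contributes nothing.)

Each attribute therefore has a group with accuracy at most $1/(L-1)+\gamma+\rho\le\beta$. All accuracies are then at most $\beta+\varepsilon$, as required.

**Case 2: otherwise.** Now $\pi_y(s=0)\le\gamma$ whenever $|y|\ge L$.

Outside position 0, the $m$ groups $(a,L+1)$ are disjoint. They have the same home, so for some $a$,
$$A_{a,L+1}\le1/m+\gamma+\rho.\tag{4}$$

Suppose that every accuracy exceeds $\beta$. From $A_{1,L+2}>2\gamma+\rho$ we get $\pi_{L+2}(s=L+2)>\gamma$. By (3), $\pi_{L+3}(s<L+2)\le\gamma$. Both images with $s\ge L+2$ have label $L+2$ in every attribute $a\neq1$. Hence
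$$A_{a,L+2}\ge1-\gamma-\rho\quad\text{for all }a\ne1.$$
The mirror argument gives $A_{a,-(L+2)}\ge1-\gamma-\rho$ for all $a\ne2$. So every attribute has a group with accuracy at least $1-\gamma-\rho$. With (4), the disparity is at least $1-1/m-2\gamma-2\rho>1-1/m-\delta$, a contradiction.

Thus some group has accuracy at most $\beta\le\delta$, and all groups of its attribute have accuracy at most $\beta+\varepsilon$. Finally, the groups $(a,L)$ coincide outside position 0, so $|A_{a,L}-A_{b,L}|\le\gamma+2\rho$ for all $a,b$. Every accuracy is therefore at most $\beta+\gamma+2\rho+2\varepsilon\le\delta+2\varepsilon$. ∎

### Theorem 4.2 (The bound $\alpha^2/m$ is tight)

*Proof.* Let $Y=\{0,\dots,k\}$ and $X=Y^m$, with the coordinates as labels. Put $\tau=(1-\alpha)/(k+1)$ and $\mu_i(y)=\alpha\mathbf 1[y=i]+\tau$.

Call an image *simple* if it has exactly one nonzero label. A simple image with nonzero label $i$ has measurement law $\mu_i$. Every other image has law $\mu_0$. An image with $r$ nonzero labels has mass $\gamma^r$.

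As $\gamma\to0$, we have $\nu_{a,i}\to\mu_i$. Outputting $(y,\dots,y)$ has limiting accuracy $\alpha+\tau$ on every group, so $\alpha^*\ge\alpha$ for small $\gamma$. By (1), we may replace $\nu_{a,i}$ by $\mu_i$, with an error that vanishes uniformly over priors.

Fix a prior. For $i\ge1$, let $q_i$ be its mass on simple images with label $i$, and let $q_0$ be the remaining mass. The posterior at $y$ has denominator $\alpha q_y+\tau$. We average the accuracy over the $mk$ groups with nonzero labels.

The non-simple images all have the same likelihood, so their relative posterior probabilities do not depend on $y$. They contribute at most $1/k$ to the average. The simple images contribute
$$\frac1{mk}\sum_{i=1}^k\sum_y\frac{q_i\mu_i(y)^2}{\alpha q_y+\tau}\le\frac1{mk}\Big(1+\sum_{i=1}^k\frac{q_i(\alpha+\tau)^2}{\alpha q_i+\tau}\Big)\le\frac1{mk}+\frac{(\alpha+\tau)^2}{m(1-\tau)}.$$
The first step bounds each term with $y\ne i$ by $q_i\tau$. The second uses that $q/(\alpha q+\tau)$ is concave and increasing, and that $\alpha+k\tau=1-\tau$. The total tends to $\alpha^2/m$ as $k\to\infty$. Choose $k$ large and then $\gamma$ small. ∎

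### Theorem 4.3 (Fair weights are hard to find)

An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two kinds of gates.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

*Proof of Theorem 4.3.* Membership follows from Theorem 3.1. For hardness, we reduce from Pure-Circuit.

**Step 1: A system of equations.** Write $[t]=\min(1,\max(0,t))$. We give each circuit node $w$ an affine function $\phi_w$. The output of a NOR gate with inputs $w',w''$ gets $2-3z_{w'}-3z_{w''}$. The two outputs of a PURIFY gate with input $w'$ get $4z_{w'}-1$ and $4z_{w'}-2$.

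It suffices to find numbers $z_w\in[0,1]$ with
$$|z_w-[\phi_w(z)]|\le1/6\quad\text{for all }w.\tag{5}$$
Indeed, read $z_w\le1/6$ as 0, $z_w\ge5/6$ as 1, and other values as $\bot$. The conditions involving inputs in $\{0,1\}$ follow by substitution. For PURIFY, the first output is 1 if $z_{w'}\ge1/2$, and the second is 0 if $z_{w'}\le1/2$.

Each $\phi_w$ is an integer $b_w\in[-2,2]$ plus at most six terms $\pm z_{w'}$, counted with repetition.

**Step 2: The groups.** The labels of the two attributes are the vertices of two trees $T_1$ and $T_2$. We call them rows and columns. The images are the pairs $(i,j)\in T_1\times T_2$.

Edges are either *plain* or *active*. Each tree has a root $0$, joined by a plain edge to its only child, the *hub*. For every circuit node $w$, a path hangs from the hub. Its edges alternate between plain and active, beginning with a plain edge and ending with an active one. The path ends at a leaf $i_w$ in $T_1$ and at a leaf $j_w$ in $T_2$.

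Every active edge carries a leaf of the other tree, an offset, and a sign:

- In $T_1$, the path for $w$ has one active edge $(j_{w'},0,\sigma)$ for each term $\sigma z_{w'}$ of $\phi_w$.
- In $T_2$, the path for $w$ has the single active edge $(i_w,b_w,+)$.

Both trees have depth at most 13. Every vertex other than the root and hub lies on exactly one active edge. Let $k$ be the size of the larger tree, and set
$$\gamma=1/\lceil18k/\delta\rceil,\qquad H=\gamma^{-360},\qquad\xi=\gamma H^{-12},\qquad G=kH^2/\gamma.$$

**Step 3: The distribution.** Give each non-root row $i$ a linear form $L_i(v)$ in variables indexed by the columns. Write $|v|=\sum_jv_j$. The hub gets $v_0+\xi|v|$. The endpoints of an active edge $(j,b,\sigma)$ get
$$v_0+H^bv_j+\xi|v|\qquad\text{and}\qquad v_0+H^{b-1}v_j+\xi|v|.\tag{6}$$
The parent gets the first form if $\sigma=+$, and the second if $\sigma=-$. Columns get forms in row variables $u$ in the same way. All coefficients lie in $[\xi,2H^2]$, and the root variable always has coefficient $1+\xi$.

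For two vertices of the same tree, let $r_{ii'}$ be $1$ if they are equal, $\gamma$ if they are adjacent, and $\xi$ otherwise. There is a measurement $y_i$ for each row and $y'_j$ for each column. They are distinct except that $y_0=y'_0$. Define positive numbers $N(i,j,y)$ as follows.

- $N(i,j,y_0)=r_{0i}r_{0j}$.
- For a non-root row $i$, $N(i',j,y_i)$ is $r_{ii'}$ times the coefficient of $v_j$ in a form. That form is $L_{i'}$ if $\{i,i'\}$ is an active edge, and $L_i$ otherwise.
- The entries at $y'_j$ for a non-root column $j$ are defined symmetrically.

The instance is
$$\Pr(x^*=(i,j),\,y)\ \propto\ G^{\mathbf 1[i=0]+\mathbf 1[j=0]}\,N(i,j,y).$$
It satisfies positivity and crossing. For fixed $\delta$, every probability is at least $k^{-O(1)}$.

The remaining claims about rows also hold for columns, by the same arguments.

**Step 4: Each group produces its own measurement.** Given row $i$, the pair $(j,y)$ has probability proportional to $G^{\mathbf 1[j=0]}N(i,j,y)$. The pair $(0,y_i)$ has weight at least $G$.

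For $y\ne y_i$, we have $N(i,0,y)\le2\gamma$. At another row's measurement, this entry is at most $\gamma(1+\xi)$. The same bound holds at the measurement of the column hub. At the other non-root column measurements, it is at most $2\xi H^2$.

There are at most $2k$ measurements, so these pairs weigh at most $4k\gamma G$ in total. The pairs with $j\ne0$ weigh at most $4k^2H^2=4k\gamma G$. By (1),
$$|A_{1,i}-\pi_{y_i}(\text{row }i)|\le8k\gamma.\tag{7}$$

**Step 5: The weights are nearly determined.** Fix any group weights, and absorb the factors $G$ into them. The posterior is then proportional to $u_iv_jN(i,j,y)$ for positive vectors $u,v$.

Define numbers $U_i$ along $T_1$ by $U_0=1$, by $U_i=U_{i'}$ across plain edges, and by $U_iL_i(v)=U_{i'}L_{i'}(v)$ across active edges. The two forms in (6) differ by a factor of at most $H$, so $H^{-6}\le U_i\le H^6$. Put $t_i=u_i/U_i$.

At $y_i$, sum the posterior weights over the columns. Divide by $U_iL_i(v)$, or by $\sum_jr_{0j}v_j$ if $i=0$. The resulting row weights are:

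- $t_i$ for row $i$;
- $\gamma t_{i'}$ for each neighbor $i'$;
- $\xi t_{i'}U_{i'}/U_i\le\gamma t_{i'}$ for each other row $i'$.

The row with the largest $t_i$ thus has $\pi_{y_i}(\text{row }i)\ge1-k\gamma$. By (7), its accuracy is at least $1-9k\gamma\ge1-\delta/2$. So RDP forces all accuracies to be at least $1-\delta/2$, and disparity at most $1-\delta$ forces them to be at least $\delta/2$.

From now on, assume only that all accuracies are at least $\delta/2\ge9k\gamma$. For adjacent rows $i,i'$, (7) gives
$$\gamma\le\pi_{y_i}(\text{row }i)\le\frac{t_i}{\gamma t_{i'}}.$$
Adjacent values of $t$ therefore differ by a factor of at most $\gamma^{-2}$. Put $h=\log_H(1/\gamma)=1/360$. Since the depth is at most 13,
$$|\log_H(u_i/u_0)-\log_HU_i|\le26h.\tag{8}$$

**Step 6: The weights solve the circuit.** The column version of (8) gives $|v|/v_0\le kH^6\gamma^{-26}\le H^7$. Hence $\xi|v|\le v_0$.

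Let $d=\log_H(v_j/v_0)$. The first form in (6) is then between one and three times $v_0H^{\max(0,b+d)}$. The same holds for the second form with $b-1$ in place of $b$. Note that $\log_H3\le h$ and $\max(0,t)-\max(0,t-1)=[t]$. So descending an active edge $(j,b,\sigma)$ changes $\log_HU$ by $\sigma[b+d]$, up to an error of $h$.

Set $z_w=[\log_H(v_{j_w}/v_0)]$. Summing along the two paths for $w$ and using (8), we get
$$|b_w+\log_H(u_{i_w}/u_0)-\phi_w(z)|\le32h,$$
$$\big|\log_H(v_{j_w}/v_0)-[b_w+\log_H(u_{i_w}/u_0)]\big|\le27h.$$
The map $[\cdot]$ is 1-Lipschitz and $59h<1/6$, so (5) holds. We read off the circuit solution in polynomial time by comparing $v_{j_w}/v_0$ with $\gamma^{-60}$ and $\gamma^{-300}$. ∎

### Theorem 4.4 (Good priors are hard to find)

A Label Cover instance is a bipartite graph with a map $\psi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $e=(u,v)$. An assignment $\sigma$ of values to vertices satisfies $e$ if $\psi_e(\sigma(u))=\sigma(v)$. For every $\eta>0$, there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies less than an $\eta$ fraction of the edges (Arora et al., 1998; Raz, 1998).

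*Proof of Theorem 4.4.* Take $L=\lceil5/\delta\rceil$, $\theta=1/L$, $\eta=\theta^2$ and $K=2RL^3$.

**Construction.** We create *teams*. Each team $g$ has member images and its own set $Y_g$ of measurements.

- The root team has one member $o$ and one measurement $y_o$.
- Each edge $e=(u,v)$ has a team with members $x_{e,1},\dots,x_{e,R}$ and one measurement $y_e$. We say that $x_{e,\ell}$ *proposes* $(u,\ell)$ and $(v,\psi_e(\ell))$.
- Each pair $t=(v,S)$, where $v$ is any vertex and $S$ is a set of $L$ values, has a team with one member $z_t$ and measurements $y_{t,\ell}$ for $\ell\in S$.

The likelihood is $\Pr(y\mid x)\propto N(x,y)$. Members have $N=1$ on their team's measurements. We also set $N(o,y_e)=1$ and $N(z_t,y_o)=1$. For $t=(v,S)$, we set $N(x,y_{t,\ell})=K$ whenever $x$ proposes $(v,\ell)$.

Take $mL+1$ disjoint copies of this system. The labels of each attribute are all the teams, together with a label $0$ that has one new measurement, forming $Y_0$. Members of $g$ have label $g$ in every attribute. Add two more kinds of images:

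- For each team $g$ and attribute $a$, a *solo* image with label $g$ in attribute $a$ and label $0$ elsewhere. It has $N=1$ on $Y_g$.
- For each label vector, a *filler* image with $N=1$ on $Y_0$.

Let $n$ be the number of images, which is polynomial in the input size, and let $B=Ln$. Set all unspecified entries of $N$ to $\xi=\theta/(nB^2)$. Give mass 1 to the all-zero filler, mass $\theta/n$ to each solo image, and mass $(\theta/n)^2$ to every other image. Positivity and crossing hold.

All but a $\theta$ fraction of the mass of each group lies on its solo image, or on the all-zero filler if its label is 0. Also $|Y|\xi\le\theta$. Hence $\nu_{a,g}$ is within total variation $2\theta$ of the uniform distribution on $Y_g$, including for $g=0$.

Choosing a prior is equivalent to choosing nonnegative weights $w$, not all zero, with $\pi_y(x)\propto w(x)N(x,y)$.

**Completeness.** Suppose $\sigma$ satisfies every edge. In each copy, put $w(z_t)=1$, $w(o)=B$, and $w(x_{e,\sigma(u)})=B^2$ for each edge $e=(u,v)$. Give weight 1 to the all-zero filler and weight 0 to all other images.

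The entries $\xi$ contribute at most $\theta$ to any posterior denominator. So at each measurement of a team, its members have posterior probability at least $1-2\theta$, except possibly at $y_{(v,S),\sigma(v)}$. The all-zero filler satisfies the same bound on $Y_0$. The exceptions form at most a $\theta$ fraction of any $Y_g$. By (1), every accuracy is at least $1-5\theta\ge1-\delta$.

**Soundness.** Suppose that some prior has all accuracies above $1/m+\delta$.

The fillers have the same likelihood, so their relative posterior probabilities do not depend on $y$. For each attribute, at most $L$ labels receive a $\theta$ fraction or more of the filler mass. There is therefore a copy in which fillers contribute at most $\theta$ to the posterior probability of every group, at every $y$. (If fillers have no mass, any copy will do.) Work in that copy.

For every team $g$, there is some $y\in Y_g$ at which its members have total posterior probability at least $\theta$. To see this, note that one of its $m$ solo images has average posterior probability at most $1/m$ on $Y_g$. If no such $y$ existed, (1) would bound the accuracy of the corresponding group by $1/m+4\theta$.

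Apply this fact to each kind of team.

1. The root team gives $w(o)>0$, and $w(z_t)\le w(o)/\theta$ for every $t$.
2. Each edge team has a member of weight at least $\theta w(o)/R$. Call all such members *heavy*.
3. For each $t=(v,S)$, there is an $\ell\in S$ such that every $x$ proposing $(v,\ell)$ satisfies
$$w(x)\le\frac{w(z_t)}{\theta K}\le\frac{w(o)}{\theta^2K}<\frac{\theta w(o)}R.$$

For each vertex, list the values proposed for it by heavy images. By item 3, no list contains $L$ values. By item 2, every edge is satisfied by some pair of values from the lists of its endpoints. Choose a value for each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each edge is satisfied with probability at least $1/L^2=\eta$.

So if every assignment satisfies less than an $\eta$ fraction of the edges, every prior has accuracy at most $1/m+\delta$ on some group. ∎
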